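# The Approximation Exponent of Smallest Enclosing Balls in $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest enclosing ball problem in $\ell_p^d$ for convex objects described by linear programs. For every $p\ge2$, we show that the optimal polynomial-time approximation ratio is $d^{\,1/p-2/p^3}$, up to lower-order factors. A deterministic algorithm attains this exponent, and no smaller one is attainable unless Clique has a randomized fixed-parameter algorithm. The previous exponent was $1/p$, which is optimal for objects given by oracles. For $1\le p<2$, we place the exponent between $1/(p+2)$ and $1/(2p)$.

## 1 Introduction

Let $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$ be nonempty compact convex objects, and fix a rational $p\in[1,\infty)$. The *smallest enclosing ball* (SEB) problem in $\ell_p$ asks for an $\ell_p$-ball of least radius $R^*$ that contains all of them. The *smallest intersecting ball* (SIB) problem asks for one that meets all of them. We consider objects described by linear programs,
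$$
\Omega=\{\Pi u:\ u\in P\},\qquad P=\{u:\ \langle a_i,u\rangle\le b_i\ \text{ for all } i\},\tag{1}
$$
with rational data and at most $m\ge2$ variables and inequalities. This class includes boxes, reduced polytopes, and polytopes given by vertices or by facets. It is closed under intersections, Minkowski sums, convex hulls and linear images. Balls, ellipsoids and their intersections enter through polyhedral approximation.

Zheng and Tan [20, 21] expressed the Euclidean SIB and SEB problems as zero-sum games. They solved the SIB game approximately, and asked for progress on the SEB game, which is not bilinear. For the objects (1), SIB is a convex program, whereas SEB is NP-hard already for one polytope [10]. The question is therefore how well SEB can be approximated.

For convex bodies given by oracles, the optimal ratio is $d^{1/\max(p,2)}$ up to logarithmic factors, by work of Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits [6] and of Khot and Naor [12]. Better ratios are known for special objects. Examples are centrally symmetric polytopes given by facets when $p=2$ [16], and ellipsoids, where the problem is the $2\to p$ norm [11, 19]. On the negative side, Brieden [5] excluded constant ratios for polytopes. See [4, 13] for other hardness results on norm maximization. We know of no published algorithm that improves the oracle exponent for general objects (1), and of no published lower bound that determines an exponent for them.

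In this work, we determine the exponent for every $p\ge2$. It is
$$
\theta(p)=\frac1p-\frac2{p^3}.
$$
Theorem 2 gives a deterministic algorithm with ratio $O(d^{\theta(p)}\log^{1/p}m)$. Theorem 3 excludes every ratio $d^{\theta(p)-\varepsilon}\log^C m$ under a standard worst-case assumption. For $1\le p<2$ our bounds do not meet: the exponent lies in $[\frac1{p+2},\frac1{2p}]$.

The dependence on the norm is quite different from that in the oracle model, where $\ell_2$ is a hardest case. Here $\ell_2$, with exponent $1/4$, is a strict local minimum: every other $p\in[1,1+\sqrt5)$ is polynomially harder. The function $\theta$ peaks at $p=\sqrt6$. The main work lies in the case $p>2$. There the algorithm is analyzed with sparse random vectors, and the hard instances hide a vector that is sparse in two different representations. Both devices degenerate at $p=2$.

## 2 A Bilinear Relaxation of the SEB Game

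Let $p'$ be the conjugate exponent of $p$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$. The SEB game is
$$
R^*=\min_x\ \max_{i\in[n]}\ \max_{v\in\Omega_i,\ \|y\|_{p'}\le1}\ \langle x-v,y\rangle .
$$
We aim at its min-max value. Contrary to the existence claim in [20, Theorem 2], a pure equilibrium need not exist. For the single object $[-1,1]$ we have $R^*=1$, but the reply $x=v$ holds every pure strategy of the max-player to zero.

We associate with each object (1) a game that is bilinear. For $p\le2$, let $\beta=1$. For $p>2$, let $\beta$ be a power of two in $[\frac12d^{1/p-1/2},\,d^{1/p-1/2}]$. Take a 4-wise independent family of $O(d^2)$ sign vectors $\sigma\in\{\pm1\}^d$ [1], and define the polyhedral norm
$$
\psi(v)=\max\bigl\{\|v\|_\infty,\ \beta\,\mathbb E_\sigma|\langle\sigma,v\rangle|\bigr\}.
$$
The second and fourth moments give $\|v\|_2/\sqrt3\le\mathbb E_\sigma|\langle\sigma,v\rangle|\le\|v\|_2$ [3]. By the choice of $\beta$,
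$$
\beta\|v\|_2\le\sqrt3\,\psi(v),\qquad \psi(v)\le\|v\|_p,\qquad \psi^*(v)\ge\|v\|_{p'},\tag{2}
$$
where $\psi^*$ is the dual norm.

Write $\delta_i(u)=b_i-\langle a_i,u\rangle$. One player chooses a point $c$ and a matrix $B$ with $d$ columns. The other chooses pairs $(y_i,s_i)\in\mathbb R^{d+1}$ with $\psi^*(y_i)\le s_i$. The payoff is
$$
\operatorname{tr}(\Pi B)+\sum_i\bigl(s_i\delta_i(c)+\langle y_i,B^\top a_i\rangle\bigr).
$$
The two players face the following dual linear programs, both of polynomial size:
$$
\max\ \operatorname{tr}(\Pi B)\quad\text{s.t.}\quad \psi(B^\top a_i)\le\delta_i(c)\ \text{ for all } i,\tag{3}
$$
$$
\min\ \sum_i s_ib_i\quad\text{s.t.}\quad \sum_i s_ia_i=0,\quad \sum_i y_ia_i^\top=-\Pi,\quad \psi^*(y_i)\le s_i\ \text{ for all } i.\tag{4}
$$
Program (4) is akin to the linear decision rules that Selvi, Ben-Tal, Brekelmans and den Hertog [18] use for convex maximization. We bound its value by random rounding, in the spirit of [16].

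**Theorem 1.** *Let $D$ be the $\ell_p$-diameter of $\Omega$. Programs (3) and (4) have a common optimal value*
$$
\zeta=O\bigl(D\,d^{1-1/p}\beta^{-2/p}\log m\bigr).
$$
*In polynomial time one can compute at most $m$ points $z_i$ whose convex hull contains $\Omega$ and has $\ell_{p'}$-diameter at most $2\zeta$.*

*Proof.* Program (3) is feasible, with $B=0$ and any $c\in P$. Let $(c,B)$ be any feasible solution, and put $v_i=B^\top a_i$. Let $g\in\{0,\pm1\}^d$ have independent symmetric coordinates, each nonzero with probability $\beta^2$. Define
$$
T=\max_{i:\,v_i\ne0}\frac{|\langle v_i,g\rangle|}{\psi(v_i)},
$$
with $T=0$ if all $v_i$ vanish. For every $t>T$, both points $c\pm Bg/t$ lie in $P$. Hence $\|\Pi Bg\|_p\le DT/2$.

If $\psi(v)=1$, then $\|v\|_\infty\le1$ and $\beta^2\|v\|_2^2\le3$. Since $\cosh x-1\le x^2$ on $[-1,1]$,
$$
\mathbb E\,e^{\langle v,g\rangle}=\prod_j\bigl(1+\beta^2(\cosh v_j-1)\bigr)\le e^3 .
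$$
Thus $\Pr[T>t]\le2me^{3-t}$, and $(\mathbb E\,T^p)^{1/p}=O(\log m)$. Hölder's inequality, applied twice, gives
$$
\beta^2\operatorname{tr}(\Pi B)=\mathbb E\langle\Pi Bg,g\rangle\le\frac D2\,\mathbb E\bigl[T\|g\|_{p'}\bigr]\le\frac D2\,(\mathbb E\,T^p)^{1/p}\,(\beta^2d)^{1-1/p}.
$$
For $p=1$, the last step uses $\|g\|_\infty\le1$. This bounds (3) as claimed. By linear programming duality, (4) has an optimal solution $(y_i,s_i)_i$ of the same value $\zeta$.

Put $o=-\sum_ib_iy_i$. For every $u\in P$, the constraints of (4) give
$$
\sum_is_i\delta_i(u)=\zeta,\qquad \Pi u=o+\sum_i\delta_i(u)\,y_i .
$$
Note that $y_i=0$ whenever $s_i=0$. If $\zeta=0$, every term $\delta_i(u)y_i$ therefore vanishes, and $\Omega=\{o\}$. Otherwise, put $z_i=o+\zeta y_i/s_i$ for each $i$ with $s_i>0$. Then $\Pi u$ is the convex combination of the $z_i$ with weights $s_i\delta_i(u)/\zeta$. By (2), $\|z_i-o\|_{p'}\le\zeta$. ∎

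## 3 Algorithms

The points $z_i$ may lie far outside $\Omega$. We use them as directions in which to optimize over $\Omega$.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given objects of the form (1), computes an enclosing $\ell_p$-ball of radius at most*
$$
O\bigl(d^{\,1/p-2/p^3}\log^{1/p}m\bigr)\,R^*\quad\text{if }p\ge2,\qquad\qquad O\bigl(d^{\,1/(2p)}\log^{1/2}m\bigr)\,R^*\quad\text{if }p\le2 .
$$

*Proof.* Consider first one object $\Omega$, of diameter $D$. Compute a point $x_0\in\Omega$ and the points $z_i$ of Theorem 1. With at most $2d+m$ further linear programs, compute
$$
M=\max_{x\in\Omega}\|x-x_0\|_\infty,\qquad E=\max_i\ \max_{x\in\Omega}\ \langle z_i-x_0,\ x-x_0\rangle .
$$
Every $x\in\Omega$ is a convex combination of the $z_i$, so $\|x-x_0\|_2^2\le E$. The point $x_0$ is also such a combination, so $\|z_i-x_0\|_{p'}\le2\zeta$. Hence $E\le2\zeta D$. Clearly $M\le D$.

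If $p\ge2$, then $\zeta=O(Dd^{1-2/p^2}\log m)$. Every $x\in\Omega$ satisfies
$$
\|x-x_0\|_p\le\bigl(M^{p-2}E\bigr)^{1/p}=O\bigl(D\,d^{\,1/p-2/p^3}\log^{1/p}m\bigr).
$$
If $p\le2$, then $\zeta=O(Dd^{1-1/p}\log m)$. Every $x\in\Omega$ satisfies
$$
\|x-x_0\|_p\le d^{\,1/p-1/2}E^{1/2}=O\bigl(D\,d^{\,1/(2p)}\log^{1/2}m\bigr).
$$
In either case, the middle expression is a computable enclosing radius around $x_0$.

For $n$ objects, compute such a center $x_k$ and radius $U_k$ for each $\Omega_k$. Return the center $x_1$ and the radius $\max_k(\|x_k-x_1\|_p+U_k)$, rounded up to a rational within a factor two. The bound follows because all diameters, and all distances $\|x_k-x_1\|_p$, are at most $2R^*$. ∎

The theorem extends to second-order cone descriptions, such as intersections of ellipsoids. Suppose that $P$ also has constraints $\|F_iu+f_i\|_2\le\ell_i(u)$, with $\ell_i$ affine. Suppose we are given a point $u_0\in P$ satisfying them with slack $\gamma>0$, and a bound $\ell_i\le\Lambda$ valid on $P$. Add these bounds as constraints. Then replace each cone by a lifted polyhedral outer approximation of relative error $\gamma/\Lambda$, whose size is polynomial in the dimension and in $\log(2\Lambda/\gamma)$ [2, 14]. The midpoint of $u_0$ and any point of the relaxation lies in $P$, so each diameter at most doubles.

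## 4 Hardness

We assume that there is no bounded-error randomized algorithm that decides whether an $N$-vertex graph has a $K$-clique in time $f(K)N^{O(1)}$, for a computable $f$. This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized Exponential Time Hypothesis [7].

**Theorem 3.** *Let $\theta=1/p-2/p^3$ if $p\ge2$, and $\theta=1/(p+2)$ if $p\le2$. Under the assumption above, for all constants $\varepsilon,C>0$, no randomized polynomial-time algorithm approximates $R^*$ within $d^{\theta-\varepsilon}\log^Cm$. This holds even for one object of the form (1).*

We first build a linear program whose solutions contain many probability distributions. If the graph has a clique, all of them can be point masses. Otherwise, their large atoms have bounded total mass. We then map the distributions linearly to $\mathbb R^d$. The encoding of a clique by linear combinations of its vertices, together with random linear hashing, is borrowed from Lin [15]. The local distributions are of the Sherali–Adams kind.

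### 4.1 A linear program with few large atoms

Let $G$ have $N$ vertices, and let $K\ge2$. Let $\mathbb F$ be a field whose size $Q$ is a power of two. Let $\Sigma=\mathbb F^h$, where $h\ge1$ is least with $Q^h\ge N$, and regard the vertices of $G$ as elements of $\Sigma$.

**Lemma 4.** *Let $d\ge1$ and $\kappa$ be integers with $Q^\kappa\ge Qd$. In time $(NQ^K)^{O(\kappa)}$ one can construct a linear program whose variables include probability distributions $\mu_\lambda$ on $\Sigma$, one for each $\lambda\in\mathbb F$, with the following properties.*

*(a) If $G$ has a $K$-clique, there is an additive map $\lambda\mapsto c_\lambda$ from $\mathbb F$ to $\Sigma$, and a solution in which each $\mu_\lambda$ is the point mass at $c_\lambda$.*

*(b) If $G$ has no $K$-clique, every solution satisfies*
$$
\sum_{\lambda\in\mathbb F}\ \sum_{a:\ \mu_\lambda(a)\ge1/d}\mu_\lambda(a)\ \le\ \Gamma:=2^{K+1}.
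$$

*Proof.* Put $\alpha(\lambda)=(\lambda,\lambda^2,\lambda^4,\dots,\lambda^{2^{K-1}})\in\mathbb F^K$. This map is additive. Any set of more than $2^{K-1}$ field elements is mapped to a spanning set of $\mathbb F^K$. Indeed, a nonzero linear form vanishing on its image would give a nonzero polynomial of degree at most $2^{K-1}$ with too many roots.

For every $\mathbb F$-linear map $H:\Sigma\to\mathbb F^\kappa$ and every $\tau\in(\mathbb F^\kappa)^K$, introduce:

- a weight $\pi^{H,\tau}\ge0$;
- a nonnegative measure $\nu^{H,\tau}_\alpha$ on $\Sigma$ for each $\alpha\in\mathbb F^K$;
- a nonnegative measure $\nu^{H,\tau}_{\alpha,\alpha'}$ on $\Sigma^2$ for each $\alpha,\alpha'\in\mathbb F^K$.

Write $\alpha\cdot\tau=\sum_i\alpha_i\tau_i$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb F^K$. Impose the following linear constraints.

1. The measure $\nu^{H,\tau}_\alpha$ has mass $\pi^{H,\tau}$ and is supported on $\{a:H(a)=\alpha\cdot\tau\}$.
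2. For all $\gamma,\gamma'\in\mathbb F$, the image of $\nu^{H,\tau}_{\alpha,\alpha'}$ under $(a,a')\mapsto\gamma a+\gamma'a'$ is $\nu^{H,\tau}_{\gamma\alpha+\gamma'\alpha'}$.
3. For $i\ne j$, the measure $\nu^{H,\tau}_{e_i,e_j}$ is supported on pairs of adjacent vertices.
4. For every $H$, we have $\sum_\tau\pi^{H,\tau}=1$, and $\sum_\tau\nu^{H,\tau}_{\alpha(\lambda)}=\mu_\lambda$ for all $\lambda$.

There are $|\Sigma|^\kappa$ maps $H$, and $|\Sigma|\le NQ$. This gives the size bound.

For (a), let $w=(w_1,\dots,w_K)$ be a clique. For each $H$, give weight one to $\tau=(H(w_1),\dots,H(w_K))$. For this $\tau$, use the point masses at $\alpha\cdot w$ and at $(\alpha\cdot w,\alpha'\cdot w)$. All constraints hold, with $c_\lambda=\alpha(\lambda)\cdot w$.

For (b), first fix $H$ and $\tau$ with $\pi^{H,\tau}>0$, and define
$$
\operatorname{err}^{H,\tau}(\alpha)=1-\max_a\ \nu^{H,\tau}_\alpha(a)/\pi^{H,\tau}.
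$$
We claim that
$$
\text{at most }2^{K-1}\text{ elements }\lambda\text{ have }\operatorname{err}^{H,\tau}(\alpha(\lambda))<\tfrac1{2K}.\tag{5}
$$
Constraint 2 and the union bound give $\operatorname{err}(\gamma\alpha+\gamma'\alpha')\le\operatorname{err}(\alpha)+\operatorname{err}(\alpha')$. If (5) failed, each $e_i$ would be a linear combination of $K$ vectors of error below $1/(2K)$. Then $\operatorname{err}(e_i)<1/2$. Let $w_i$ be the largest atom of $\nu^{H,\tau}_{e_i}$. Each pair $(w_i,w_j)$ has positive mass in $\nu^{H,\tau}_{e_i,e_j}$, so constraint 3 makes $w$ a clique. This proves (5).

Call $(\lambda,a)$ *heavy* if $\mu_\lambda(a)\ge1/d$. There are at most $Qd$ heavy pairs. Two distinct elements of $\Sigma$ collide under a random $H$ with probability $Q^{-\kappa}$. Hence some $H$ satisfies
$$
\sum_{(\lambda,a)\text{ heavy}}\ \ \sum_{a'\ne a,\ H(a')=H(a)}\mu_\lambda(a')\le1.\tag{6}
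$$
Fix this $H$ and drop it from the notation.

Call $(\lambda,\tau)$ a *hit* if $\pi^\tau>0$ and $\alpha(\lambda)\cdot\tau=H(a)$ for some heavy pair $(\lambda,a)$. By constraints 1 and 4, the sum in (b) is at most $\sum_{\text{hits}}\pi^\tau$. For a hit with heavy value $a$, constraint 1 gives
$$
\pi^\tau\operatorname{err}^\tau(\alpha(\lambda))\le\sum_{a'\ne a,\ H(a')=H(a)}\nu^\tau_{\alpha(\lambda)}(a').
$$
Summ over all hits and use constraint 4 and (6) to get $\sum_{\text{hits}}\pi^\tau\operatorname{err}^\tau(\alpha(\lambda))\le1$. So the hits of error at least $1/(2K)$ have total weight at most $2K$. By (5), the other hits have total weight at most $2^{K-1}$. Finally, $2K+2^{K-1}\le\Gamma$. ∎

### 4.2 Sampling the coordinates

We use the restricted isometry theorem of Rudelson and Vershynin [17], in the form of [9, Theorem 12.31]. Take $J$ orthonormal $\pm1$-valued functions on a probability space. Let $A$ be the $b\times J$ matrix of their values at $b$ independent random points. For an absolute constant $C_1$, if $b\ge C_1k\ln^4J$, then with probability at least $1-J^{-\ln^3J}$,
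$$
\|Av\|_2^2\le\tfrac32\,b\,\|v\|_2^2\qquad\text{for all } v\text{ with at most }k\text{ nonzero entries}.
$$

Take $k=\lfloor b/(C_1\ln^4J)\rfloor$. Split an arbitrary $v$ into blocks of $k$ entries, in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt k$. So, for large $J$, with probability at least $0.99$,
$$
\|Av\|_2\le2\sqrt b\,\|v\|_2+C_0\ln^2J\,\|v\|_1\qquad\text{for all }v,\tag{7}
$$
where $C_0\ge1$ is absolute. If $k=0$, then (7) follows directly from $\|Av\|_2\le\sqrt b\,\|v\|_1$.

The additive group of $\Sigma$ has $\pm1$-valued characters. For a uniformly random character $\chi$, the random variables $\chi(a)$, $a\in\Sigma$, are orthonormal. We write $\widehat\mu(\chi)=\sum_a\mu(a)\chi(a)$.

### 4.3 Proof of Theorem 3

Let $q=2^r$ with $r=\lceil K^{-1}\log_2N\rceil+cK$, where $c$ is a large integer constant depending on $p$, $\varepsilon$ and $C$. In both cases below, $Q$ and $d$ lie between $q$ and $q^{O(1)}$. So Lemma 4 applies with $\kappa=O(1)$, and the final description has size
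$$
m\le q^{O(K)}=N^{O(1)}2^{O(cK^2)}.
$$
Put $L=C_0\ln^2(Q|\Sigma|)$ and $\rho=\lceil\sqrt{2\ln(200d)}\rceil$.

In each case we define a polytope $\Omega'\subset\mathbb R^d$, possibly empty, and take $\Omega=\operatorname{conv}(\Omega'\cup\{0\})$. To describe $\Omega$ in the form (1), multiply all constant terms of the linear program by a new variable in $[0,1]$. Since $0\in\Omega$,
$$
\tfrac12\max_{x\in\Omega}\|x\|_p\le R^*\le\max_{x\in\Omega}\|x\|_p .
$$

When $G$ has no clique, we split $\mu_\lambda=\mu'_\lambda+\mu''_\lambda$ into its atoms of mass at least $1/d$ and the remainder. Then
$$
\sum_\lambda\|\mu'_\lambda\|_1\le\Gamma,\qquad \|\mu''_\lambda\|_1\le1,\qquad \|\mu''_\lambda\|_2\le d^{-1/2}.\tag{8}
$$
Every vector that depends linearly on the $\mu_\lambda$ splits accordingly, and we mark its two parts in the same way.

**The case $p\ge2$.** Let $t$ be a power of four in $[q^{p-2},4q^{p-2}]$. Set
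$$
Q=qt,\qquad d=\lceil q^{p^2/2}\rceil .
$$
Let $U$ be an additive subgroup of $\mathbb F$ of order $q$, with cosets $\lambda_1+U,\dots,\lambda_t+U$. Choose independent uniform characters $\chi_j$ and signs $\epsilon_{ji}$, for $j\in[d]$ and $i\in[t]$. Define
$$
f_j=\frac1q\sum_{\lambda\in U}\widehat\mu_\lambda(\chi_j),\qquad x_j=\frac1{q\sqrt t}\sum_{i=1}^t\epsilon_{ji}\sum_{\lambda\in\lambda_i+U}\widehat\mu_\lambda(\chi_j).
$$
Let $\Omega'$ consist of the vectors $x$ arising from those solutions of Lemma 4 that also satisfy
$$
|x_j|\le\rho f_j\qquad\text{for all }j\in[d].\tag{9}
$$

The vector $f$ acts as a mask. For a clique it samples the indicator of a subgroup, the classical example of a vector that is sparse together with its Fourier transform [8]. Without a clique it is nearly flat, and (9) then prevents $x$ from having many large coordinates.

*Suppose $G$ has a clique,* and take the solution in Lemma 4(a). The map $\lambda\mapsto\chi_j(c_\lambda)$ is a uniformly random character of a quotient of $U$. Hence $f_j\in\{0,1\}$ and $\Pr[f_j=1]\ge1/q$. By additivity,
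$$
x_j=f_jS_j,\qquad S_j=\frac1{\sqrt t}\sum_{i=1}^t\epsilon_{ji}\chi_j(c_{\lambda_i}).
$$
Given $\chi_j$, the variable $S_j$ is a normalized sum of independent signs. By Hoeffding's inequality, all $|S_j|\le\rho$ with probability at least $0.99$, and then (9) holds.

Since $\mathbb ES_j^2=1$ and $\mathbb ES_j^4\le3$, the Paley–Zygmund inequality gives $\Pr[S_j^2\ge\frac12\mid\chi_j]\ge\frac1{12}$. The events $x_j^2\ge\frac12$ are thus independent, each of probability at least $1/(12q)$. As $d\ge q^2$ and $q$ is large, Chebyshev's inequality shows that at least $d/(24q)$ of them occur, with probability at least $0.99$. Therefore, with probability at least $0.98$,
$$
R^*=\Omega\bigl((d/q)^{1/p}\bigr)=\Omega\bigl(d^{\,1/p-2/p^3}\bigr).
$$

*Suppose $G$ has no clique.* By (8), every solution satisfies
$$
\|f'\|_\infty\le\frac\Gamma q,\qquad \|x'\|_\infty\le\frac\Gamma{q\sqrt t}.
$$
We apply (7) twice, with $b=d$.

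- For the system $\{\chi(a)\}_{a\in\Sigma}$, the vector $f''$ is the image of $v=\frac1q\sum_{\lambda\in U}\mu''_\lambda$. Here $\|v\|_1\le1$ and $\|v\|_2\le d^{-1/2}$.
- For the orthonormal system $\{\epsilon_i\chi(a)\}_{(i,a)\in[t]\times\Sigma}$, the vector $x''$ is the image of the vector $v$ whose $i$-th block is $\frac1{q\sqrt t}\sum_{\lambda\in\lambda_i+U}\mu''_\lambda$. Here $\|v\|_1\le\sqrt t$ and $\|v\|_2\le d^{-1/2}$.

So, with probability at least $0.98$, all solutions simultaneously satisfy
$$
\|f''\|_2\le3L,\qquad \|x''\|_2\le3L\sqrt t .
$$

We have $|x_j|\le|x'_j|+|x''_j|$, and (9) gives $|x_j|\le\rho\Gamma/q+\rho|f''_j|$. Together these imply
$$
|x_j|\le|x'_j|+\rho|f''_j|+\min\bigl\{|x''_j|,\ \rho\Gamma/q\bigr\}.
$$
The first term has $\ell_p$-norm at most $d^{1/p}\Gamma/(q\sqrt t)\le2\Gamma$. The second has $\ell_p$-norm at most $\rho\|f''\|_2\le3\rho L$. The $p$-th power of the $\ell_p$-norm of the third is at most
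$$
(\rho\Gamma/q)^{p-2}\,\|x''\|_2^2\le36L^2(\rho\Gamma)^{p-2}\le(6\rho\Gamma L)^p .
$$
Hence $R^*\le11\rho\Gamma L$.

**The case $p\le2$.** Set $Q=q$, $b=\lceil q^{2/p}\rceil$ and $d=qb$. Choose independent uniform characters $\chi_1,\dots,\chi_b$. Let $\Omega'$ consist of the vectors with coordinates
$$
x_{\lambda,j}=\widehat\mu_\lambda(\chi_j),\qquad\lambda\in\mathbb F,\ j\in[b],
$$
arising from solutions of Lemma 4.

If $G$ has a clique, $\Omega'$ contains a sign vector, so $R^*\ge d^{1/p}/2$.

Otherwise, (8) gives $\|x'\|_p\le\Gamma b^{1/p}$. By (7), (8) and $b\le d$, with probability at least $0.99$, in every solution each of the $q$ blocks of $x''$ has Euclidean norm at most $3L$. Since $q^{1/p}\le b^{1/2}$,
$$
\|x''\|_p\le3L\,q^{1/p}b^{1/p-1/2}\le3L\,b^{1/p}.
$$
Hence $R^*\le4\Gamma L\,b^{1/p}$. Note that $(d/b)^{1/p}=q^{1/p}=\Omega(d^{1/(p+2)})$.

**The gap.** In both cases, the two bounds on $R^*$ are explicit, and their ratio is $\Omega\bigl(d^\theta/(\rho\Gamma L)\bigr)$. Since $cK\le r$, we have $\Gamma\le2q^{1/c}$, and each of $\rho$, $L$ and $\log m$ is at most $r^{O(1)}$. Also $d\ge q=2^r$ and $r\ge c$. For sufficiently large $c$, the ratio therefore exceeds $d^{\theta-\varepsilon}\log^Cm$.

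An algorithm with this approximation ratio would decide whether $G$ has a $K$-clique, with bounded error, in time $N^{O(1)}2^{O(cK^2)}$. This contradicts the assumption. ∎

Table 1 collects the bounds.

**Table 1.** Exponents of $d$ in the approximation ratio for SEB with objects of the form (1).

| Norm | Previous work [6, 12] | Algorithm (Theorem 2) | Hardness (Theorem 3) |
|---|---|---|---|
| $p=1$ | $1/2$ | $1/2$ | $1/3$ |
| $1<p<2$ | $1/2$ | $1/(2p)$ | $1/(p+2)$ |
| $p\ge2$ | $1/p$ | $1/p-2/p^3$ | $1/p-2/p^3$ |
| e.g. $p=3$ | $1/3$ | $7/27$ | $7/27$ |

*Note: logarithmic factors and the arbitrary $\varepsilon>0$ are omitted. The previous bounds apply to all convex bodies given by oracles.*

Three questions remain open here. The first is the gap for $p<2$. The second concerns polytopes given by facets alone: Theorem 2 applies to them, but our hard objects use auxiliary variables, with $m=d^{O(K)}$. The third is whether the oracle exponent can be beaten for objects described by semidefinite programs.
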